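# ADMISSIBLE SHRINKAGE PRIORS FOR BAYESIAN PREDICTION: FROM ASYMPTOTIC TO EXACT DOMINATION

Claude

*Autonomous unpublished manuscript*

We study prediction under Kullback–Leibler loss in general parametric models. It is known that a prior improves on the Jeffreys prior asymptotically when the square root of its relative density is superharmonic. We show that every such prior, including the Green prior, is a limit of priors whose predictive densities are admissible and strictly better at every parameter value, for each sample size beyond a threshold ensuring integrability. The full second-order gain is retained. No invariance, curvature bound or uniformity over the model manifold is assumed. Conversely, the second-order gains compatible with exact domination are characterized by a Hardy inequality.

**1. Introduction.** Let $x^{(N)}=(x(1),\ldots,x(N))$ and $y=x(N+1)$ be independent observations with density $p_\theta=p(\cdot|\theta)$, where $\theta$ ranges over a manifold $M$. The risk of a predictive density $q(y|x^{(N)})$ is
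$$R_N(\theta,q)=\mathrm E_\theta D\{p_\theta,q(\cdot|x^{(N)})\},$$
where $D$ is the Kullback–Leibler divergence. A prior $\Pi$, possibly improper, gives
$$m_\Pi(x^{(N)})=\int p(x^{(N)}|\theta)\,\Pi(d\theta),\qquad p_\Pi(y|x^{(N)})=\frac{m_\Pi(x^{(N)},y)}{m_\Pi(x^{(N)})}.$$
We write $\pi$ for the Jeffreys prior and call $\Gamma_N(\theta,q)=R_N(\theta,p_\pi)-R_N(\theta,q)$ the gain of $q$.

Komaki [17] showed that, for fixed $\theta$,
$$\Gamma_N(\theta,p_{f\pi})=\frac{w_f(\theta)}{N^2}+o(N^{-2}),\qquad w_f:=-2f^{-1/2}\Delta f^{1/2},\tag{1}$$
where $\Delta$ is the Laplacian of the Fisher metric. He concluded that a Green function $f=G(\xi,\cdot)$ yields asymptotic domination. At the pole $\xi$ he found a gain of order $1/N$ in dimension at least three, and of order $1/(N\log N)$ in dimension two. The remainder in (1) need not be uniform, so domination does not follow for any single $N$. The passage to an exact theory is raised as a problem in Section 4 of [17].

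The asymptotic theory was developed further by Aslan [3] and Hartigan [13]. Exact results are available for particular families, including normal [7, 10, 15], Poisson [16] and $2\times2$ Wishart models [18]. Recently, Takanashi and McAlinn [22] studied a recurrence criterion for infinitely divisible location models. Closest to the present work, Li and Komaki [21] constructed exactly dominating priors, depending on the sampling design, for Gamma and shifted exponential models. All these exact results use identities special to the family.

We prove for general models that exact domination costs nothing at second order. Each $f$ with $w_f\ge0$ can be corrected, by an amount vanishing as $N\to\infty$, into an admissible and exactly dominating prior with the same gain $w_f$. The corrected priors depend on $N$ and are defined variationally, not in closed form.

Several ideas in the proof have earlier sources. Brown [6] related Bayes regret to the Dirichlet energy of a square root, and Eaton [8] introduced the Markov operator used below. Principal eigenvalues appear in the second-order theory of Bickel [4] and Levit [20]. The use of the information inequality in admissibility problems goes back to Hodges and Lehmann [14], and our admissibility argument is a form of Blyth's method [5].

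Section 2 contains the main theorem and its converse. Section 3 treats other vague priors, and Section 4 gives examples.

**2. Shrinkage priors exactly dominating the Jeffreys prior.** We begin with notation and assumptions. Let $M$ be a connected smooth $d$-dimensional manifold without boundary. Densities refer to a $\sigma$-finite measure $dx$, and priors are nonzero Radon measures. Put $s_\theta=p_\theta^{1/2}$ and $m=m_\pi$. For $A\subset M$, let $m_A$ be the marginal density for the restriction of $\pi$ to $A$. We assume the following for some integer $k\ge1$.

- **(A1)** $p(x|\theta)$ is positive and continuous in $\theta$. The map $\theta\mapsto s_\theta\in L^2(dx)$ is injective and $C^1$. The Fisher metric $g_{ij}=4\int\partial_is_\theta\,\partial_js_\theta\,dx$ is smooth and positive definite.
- **(A2)** For almost every $x^{(k)}$, the likelihood $p(x^{(k)}|\theta)$ tends to zero as $\theta$ leaves all compact sets.
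- **(A3)** For some $a\in(0,1)$ and every compact $K$, $\int m^a m_K^{1-a}\,dx^{(k)}<\infty$. For each $N\ge k$, the risk $R_N(\cdot,p_\pi)$ is locally bounded.

The first part of (A3) slightly strengthens posterior propriety. Condition (A2) says that
$$\epsilon_K:=\sup_{\theta\notin K}p(x^{(k)}|\theta)^{1/k}\downarrow0\quad\text{a.e. as the compact set }K\uparrow M.$$
It implies that $(M,g)$ is complete. Indeed, $\|s_\theta-s_{\theta'}\|_2\le\operatorname{dis}(\theta,\theta')/2$. A nonconvergent Cauchy sequence would leave all compact sets while its densities converged in $L^1$ to a probability density, contrary to (A2).

Write $\rho=\min(\operatorname{dis},1)$ and $\mathcal E(\phi)=\int|\nabla\phi|^2d\pi$. We use the following standard potential theory [11, 12]. If $M$ has a nonconstant positive superharmonic function, it has a minimal Green operator $\mathcal G$. We call $u=\mathcal G\beta$ an *elementary potential* when $0\le\beta\in C_c^\infty(M)$ and $\beta\not\equiv0$. It is smooth and positive, and $\Delta u=-\beta$. By the Riesz decomposition, a smooth positive superharmonic $u'$ bounded above by an elementary potential equals $\mathcal G(-\Delta u')$.

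Integration by parts gives, with equality for $\phi\in C_c^\infty(M)$,
$$\mathcal E(\phi)-\int\frac{\beta}{u}\phi^2d\pi\ge\int u^2|\nabla(\phi/u)|^2d\pi.\tag{2}$$
Hence $\int_K\phi^2d\pi\le C_K\mathcal E(\phi)$ for compact $K$. The completion $\mathcal D$ of $C_c^\infty(M)$ under $\mathcal E^{1/2}$ therefore embeds in $H^1_{\rm loc}$, and (2) holds on $\mathcal D$. Moreover, $u\in\mathcal D$ and $\mathcal E(u)=\int\beta u\,d\pi$.

THEOREM 1. *Assume (A1)–(A3). Let $f:M\to(0,\infty]$ be continuous, nonconstant and locally integrable. Suppose that on $M_0=\{f<\infty\}$ it is smooth and $w_f\ge0$. Fix $\xi\in M$. Then there are priors $\Pi_N$, $N\ge k$, with $m_{\Pi_N}(x^{(N)})<\infty$ a.e., whose gains $\Gamma_N(\theta)=\Gamma_N(\theta,p_{\Pi_N})$ have the following properties.*

(i) *For every $N\ge k$, $p_{\Pi_N}$ is admissible among all predictive densities, and $\Gamma_N(\theta)>0$ for every $\theta\in M$.*

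(ii) *$\Pi_N\to f\pi$ vaguely.*

(iii) *For every compact $K\subset M_0$,*
$$\liminf_{N\to\infty}\inf_K(N^2\Gamma_N-w_f)\ge0,\qquad\int_K|N^2\Gamma_N-w_f|\,d\pi\to0.$$

(iv) *$\liminf N\Gamma_N(\xi)>0$ if $d\ge3$, and $\liminf(N\log N)\Gamma_N(\xi)>0$ if $d=2$.*

*In particular, if $d\ge2$ and a Green function exists, these conclusions hold for $f=G(\xi,\cdot)$, with $w_f=\frac12|\nabla\log G(\xi,\cdot)|^2$.*

Part (iv) recovers the orders found in [17] at the pole. We do not claim that the constant there equals that of the Green prior.

The proof uses five lemmas. The hypothesis on $f$ ensures that $\mathcal G$ exists; Lemmas 1 and 5 do not use this. Throughout, $n=N+1$, and $Q_N$ is the posterior under $\pi$ given $x^{(N)}$. A *weight* is a bounded measurable function $\psi\ge0$ with compact support and $\int\psi\,d\pi>0$. For a weight, Eaton's operator
$$T_N\psi(\theta)=\mathrm E_\theta\int\psi\,dQ_n$$
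gives a continuous and everywhere positive function. Let $\nu_\psi$ be the finite joint measure $\psi(\theta)\pi(d\theta)P_\theta(dx(1),dx(2),\ldots)$.

LEMMA 1. *For compact $K$ and $r\ge1$,*
$$\int_K\mathrm E_\theta\int\rho(\theta,\theta')^rQ_N(d\theta')\,\pi(d\theta)=O(N^{-r/2}).\tag{3}$$
*Also $e_N(\theta):=\mathrm E_\theta\int\rho(\theta,\cdot)\,dQ_N\to0$ locally uniformly. Hence $T_N\psi\to\psi$ locally uniformly for continuous weights.*

PROOF. Fix $\theta_0$. For compact $K'\supset K$, let $Z=\{\epsilon_{K'}^k\le p(x^{(k)}|\theta_0)/4\}$. Then $P_\theta(Z)\le1/4$ on $A=M\setminus K'$. By (A2) and Dini's theorem, we can choose $K'$ so that $P_\theta(Z)\ge3/4$ on $K$.

Divide $x(k+1),\ldots,x(N)$ into blocks of length $k$, and let $H$ be the event that most complete blocks lie in $Z$. Hoeffding's inequality bounds $P_\theta(H^c)$ on $K$, and $P_\theta(H)$ on $A$, by $Ce^{-cN}$. The contribution of $\theta'\in A$ to (3) is at most
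$$\int\min(m_K,m_A)\le\int_{H^c}m_K+\int_Hm_K^{1-a}m_A^a\le Ce^{-cN}+Ce^{-acN}\int m_K^{1-a}m^a\,dx^{(k)}.$$
The last step is Hölder's inequality in the last $N-k$ variables.

By (A1) and compactness, there is a bounded finite-dimensional statistic $t(x)$ such that $\tau(\theta)=\mathrm E_\theta t$ is injective with injective differential on $K'$. Thus $\rho(\theta,\theta')\le C|\tau(\theta)-\tau(\theta')|$ there. The measure $\pi(d\theta)P_\theta(dx^{(N)})Q_N(d\theta')$ is symmetric in $\theta,\theta'$. Inserting the sample mean $\bar t$, we bound the contribution of $\theta'\in K'$ by
$$C\int_{K'}\mathrm E_\theta|\bar t-\tau(\theta)|^r\,\pi(d\theta)=O(N^{-r/2}).$$
This proves (3).

The total variation distance between $N$-fold products is at most $\sqrt N\operatorname{dis}(\theta,\theta')$, so $e_N$ is $2\sqrt N$-Lipschitz. If $e_N(\theta)=\eta$ for some $\theta\in K$, then $e_N\ge\eta/2$ on a ball of radius $\eta/(4\sqrt N)$. Applying (3) with $r=d+1$ to a compact neighborhood of $K$ gives $\eta^{2d+1}\le CN^{-1/2}$. □

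We shall also use the Bernstein–von Mises theorem ([23], Theorem 10.1). In normal coordinates at a fixed $\theta$, the posterior law of $\sqrt N(\theta'-\theta)$ is within $o_{P_\theta}(1)$ in total variation of $\mathrm N_d(Z_N,I)$, where $Z_N\Rightarrow\mathrm N_d(0,I)$. The theorem applies to $\pi$ restricted to a coordinate ball, with tests based on $\bar t$, and Lemma 1 removes the restriction.

Put $\Phi(b,c)=b\log(b/c)-b+c$, so that
$$(\sqrt b-\sqrt c)^2\le\Phi(b,c)\le(b-c)^2/c.$$
For a compactly supported prior $\Pi$, let $F_j=m_\Pi(x^{(j)})/m(x^{(j)})$ and $F=F_n$. Define its regret by
$$J_N(\Pi)=\int m_\Pi D(p_\Pi,p_\pi)\,dx^{(N)}=\int m\,\Phi(F,F_N)\,dx^{(n)}.$$
It is finite by (A3). Aitchison's decomposition of the Bayes risk [1] gives, for every $q$,
$$\int\Gamma_N(\theta,q)\,\Pi(d\theta)=J_N(\Pi)-\int m_\Pi D(p_\Pi,q)\,dx^{(N)}.\tag{4}$$
We associate with $\Pi$ the functions
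$$v(\theta)=\mathrm E_\theta\sqrt F,\qquad V(\theta)=\operatorname{Var}_\theta\sqrt F,\qquad\kappa(\theta)=n\operatorname{Ent}_\theta F,$$
where $\operatorname{Ent}_\theta F=\mathrm E_\theta\Phi(F,\mathrm E_\theta F)=\min_{c>0}\mathrm E_\theta\Phi(F,c)$.

LEMMA 2. *We have $v\in\mathcal D$ and*
$$|\nabla v|^2\le nV\le\kappa\quad\text{a.e.},\qquad\int\kappa\,d\pi\le n^2J_N(\Pi).\tag{5}$$
*Consequently, for every weight $\psi$,*
$$\int T_N\psi\,d\Pi=\int F\,d\nu_\psi=\int\psi(v^2+V)\,d\pi\le C_\psi n^2J_N(\Pi).\tag{6}$$

PROOF. Note that $\int\mathrm E_\theta F\,d\pi=\Pi(M)<\infty$. Let $x_{-i}$ be $x^{(n)}$ with $x(i)$ deleted. Under a product measure, entropy is at most the sum of the expected entropies in the individual coordinates ([19], Proposition 5.6). Hence
$$\operatorname{Ent}_\theta F\le\sum_{i=1}^n\mathrm E_\theta\Phi\{F,F_N(x_{-i})\}.$$
By symmetry, each summand has $\pi$-integral $J_N(\Pi)$. The lower bound on $\Phi$ gives $nV\le\kappa$.

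Let $S=\nabla\log p(x^{(n)}|\theta)$ be the score in quadratic mean. The function $\mathrm E_\theta\min(\sqrt F,c)$ is $C^1$, with gradient $\operatorname{Cov}_\theta\{\min(\sqrt F,c),S\}$ of squared length at most $nV$. Letting $c\to\infty$ gives the weak derivative $\nabla v=\operatorname{Cov}_\theta(\sqrt F,S)$ and completes (5). Since $v\in L^2(\pi)$ and $M$ is complete, $v\in\mathcal D$.

The equalities in (6) follow from Fubini's theorem. The inequality follows from (5) and $\int_Kv^2d\pi\le C_K\mathcal E(v)$. □

We also need to control prior mass near infinity. Let $F^K$ be the contribution to $F$ from the part of $\Pi$ outside a compact set $K$. For $\theta\notin K$, at least one of $p(x(i)|\theta)$, $i\le k$, is at most $\epsilon_K$. Therefore
$$F^K\le\epsilon_K\sum_{i=1}^k\frac{F_N(x_{-i})}{p_\pi(x(i)|x_{-i})}.\tag{7}$$
The numerators satisfy
$$\int\{\sqrt F-\sqrt{F_N(x_{-i})}\}^2d\nu_\psi\le\|\psi\|_\infty J_N(\Pi).\tag{8}$$

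The next lemma constructs the priors.

LEMMA 3. *Fix $N\ge k$ and a weight $w$, and put*
$$\lambda=\inf\Big\{J_N(\Pi):\ \Pi\text{ compactly supported},\ \int T_Nw\,d\Pi=1\Big\}.$$
*Then $\lambda>0$, and some minimizing sequence converges vaguely to a prior $\Pi$ with $m_\Pi(x^{(N)})<\infty$ a.e. The density $p_\Pi$ is admissible, and*
$$\Gamma_N(\theta,p_\Pi)\ge\lambda T_Nw(\theta)\qquad\text{for all }\theta\in M.\tag{9}$$

PROOF. By (6), $\lambda>0$. Let $K_j$ be a compact exhaustion of $M$. The priors on $K_j$ satisfying the constraint form a weakly compact set, on which $J_N$ is lower semicontinuous by Fatou's lemma. Let $\Pi^j$ be a minimizer, with value $\lambda^j\downarrow\lambda$.

For $\theta\in K_j$, let $q_t$ be the predictive density of $\Pi^j+t\delta_\theta$. Homogeneity of $J_N$ and (4) give
$$\lambda^j\{1+tT_Nw(\theta)\}\le J_N(\Pi^j+t\delta_\theta)\le\lambda^j+t\Gamma_N(\theta,q_t).$$
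Letting $t\downarrow0$ and applying Fatou's lemma to $R_N(\theta,q_t)=\mathrm E_\theta\int\Phi(p_\theta,q_t)\,dy$, we obtain
$$\Gamma_N(\theta,p_{\Pi^j})\ge\lambda T_Nw(\theta),\qquad\theta\in K_j.\tag{10}$$

The constraint bounds $\Pi^j$ on compact sets, so we may assume that $\Pi^j\to\Pi$ vaguely. By (6) and (8), the corresponding ratios $F^j$ and $F_N^j(x_{-i})$ are bounded in $L^1(\nu_w)$. Fatou's lemma shows that $m_\Pi$ is a.e. finite at sample sizes $N$ and $n$. By (7), the contribution to $F^j$ from outside $K$ tends to zero in measure as $K\uparrow M$, uniformly in $j$. Together with vague convergence, this gives, along a subsequence,
$$m_{\Pi^j}(x^{(n)})\to m_\Pi(x^{(n)})\quad\text{a.e.}\tag{11}$$

Suppose that $\Pi=0$. Then $\sqrt{F^j}\to0$ in $L^1(\nu_w)$, so $\int wv_j\,d\pi\to0$. By (5) and Rellich's theorem, $\int wv_j^2\,d\pi\to0$. On the other hand, Jensen's inequality gives
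$$\operatorname{Ent}_\theta F^j\ge(\mathrm E_\theta F^j)\log(\mathrm E_\theta F^j/v_j^2).$$
Since $\int w\,\mathrm E_\theta F^j\,d\pi=1$, the log-sum inequality yields $n\|w\|_\infty\lambda^j\ge-\log\int wv_j^2\,d\pi$, a contradiction. Thus $\Pi\ne0$.

Fix an $x^{(N)}$ for which (11) holds for almost every $y$. We have $\liminf m_{\Pi^j}(x^{(N)})\ge m_\Pi(x^{(N)})$. Hence every subsequence has a further subsequence along which $p_{\Pi^j}\to cp_\Pi$ a.e., for some $c\in[0,1]$. Moreover,
$$\int\Phi(p_\theta,cp_\Pi)\,dy=D(p_\theta,p_\Pi)+c-1-\log c\ge D(p_\theta,p_\Pi).$$
Fatou's lemma, first in $y$ and then in $x^{(N)}$, now turns (10) into (9).

Finally, suppose that $q$ has risk nowhere larger than that of $p_\Pi$. By (4) and (9),
$$\int\Phi\{m_{\Pi^j}(x^{(n)}),\,m_{\Pi^j}(x^{(N)})q(y|x^{(N)})\}\,dx^{(n)}\le\lambda^j-\lambda\to0.$$
By (11), $m_{\Pi^j}(x^{(N)})q(y|x^{(N)})\to m_\Pi(x^{(N)},y)$ a.e. along a subsequence. Thus $q$ is proportional to $m_\Pi(x^{(N)},y)$ as a function of $y$, and $q=p_\Pi$ a.e. □

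The inequalities (5) lose a factor of two relative to (1). The next two lemmas identify the exact limit of the regret.

To treat the point $\xi$, let $\omega_N=r_N1\{\operatorname{dis}(\xi,\cdot)\le N^{-1/2}\}$. Here $r_N=N$ for $d\ge3$, $r_N=N/\log(N+1)$ for $d=2$, and $r_N=0$ for $d=1$. On a fixed small ball $B_0$ about $\xi$, for large $N$,
$$\int\omega_N\phi^2d\pi\le C_0\mathcal E(\phi),\qquad\phi\in H_0^1(B_0).\tag{12}$$
This follows from the Hölder and Sobolev inequalities. For $d=2$, use $\|\phi\|_r^2\le Cr\mathcal E(\phi)$ with $r=\log N$. Put $c_0=1/(C_0+1)$.

LEMMA 4. *Let $\Pi_N$ be compactly supported priors with $J_N(\Pi_N)=O(N^{-2})$. Every subsequence has a further subsequence along which, for some nonnegative $v\in\mathcal D$ and $A\ge0$,*
$$\Pi_N\to v^2\pi\ \text{vaguely},\qquad\int T_N\psi\,d\Pi_N\to\int\psi v^2d\pi,\qquad\int T_N\omega_N\,d\Pi_N\to A$$
*for every weight $\psi$, and*
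$$\liminf N^2J_N(\Pi_N)\ge2\mathcal E(v)+c_0A.\tag{13}$$

PROOF. Let $v_N,V_N,\kappa_N$ correspond to $\Pi_N$. By (5), we may assume that $v_N\to v$ weakly in $\mathcal D$ and strongly in $L^2_{\rm loc}$, and that $A$ exists in $[0,\infty]$. Also $\int V_N\,d\pi\to0$. Thus $\sqrt F\to v(\theta)$ in $L^2(\nu_\psi)$. By (6), this proves the second convergence. It also shows that the ratios $F$ are uniformly integrable under $\nu_\psi$.

By (6) and Lemma 1, the $\Pi_N$ are bounded on compact sets. Let $\psi$ be continuous, and let $\chi$ be a cutoff equal to one on $K\supset\operatorname{supp}\psi$. Then
$$\int\chi T_N\psi\,d\Pi_N=\int\psi\,d\Pi_N+o(1),\qquad\int(1-\chi)T_N\psi\,d\Pi_N\le\int F^Kd\nu_\psi.$$
The sum in (7) is bounded in $\nu_\psi$-probability as $N\to\infty$, by (8) and
$$P_\theta\{p_\pi(y|x^{(N)})<p_\theta(y)/2\}\le2\mathrm E_\theta\|p_\pi-p_\theta\|_1\le4e_N(\theta).$$
Since $F^K\le F$, uniform integrability gives $\lim_{K\uparrow M}\limsup_N\int F^Kd\nu_\psi=0$. This proves vague convergence.

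Next, let $\Omega\subset\{v>0\}$ be measurable and relatively compact, and let $0<\varepsilon<1$. Put $b=(\mathrm E_\theta F)^{1/2}\ge v_N$ and $H=\{\sqrt F<e^{-\varepsilon}b\}$. The second derivative of $t\mapsto\Phi(t^2,1)$ is $4+4\log t$. Hence $\Phi(t^2,1)\ge2(1-\varepsilon)(t-1)^2$ for $t\ge e^{-\varepsilon}$.

Split $\nabla v_N=\mathrm E_\theta\{(\sqrt F-b)S\}$ into the contribution $\alpha_N$ of $H^c$ and the contribution $\gamma_N$ of $H$. The Cauchy–Schwarz inequality gives
$$2(1-\varepsilon)|\alpha_N|^2\le\kappa_N,\qquad|\gamma_N|^2\le\kappa_N\mathrm E_\theta(1_H|S|^2/n).$$
Moreover, $P_\theta(H)\le\kappa_N/\{n(1-e^{-\varepsilon})^2v_N^2\}$, which tends to zero in measure on $\Omega$. For each $\theta$, the variables $|S|^2/n$ have mean $d$ and converge in law to $\chi_d^2$, so they are uniformly integrable. Dominated convergence gives $\int_\Omega\mathrm E_\theta(1_H|S|^2/n)\,d\pi\to0$, and hence $\gamma_N\to0$ in $L^1(\Omega)$. Therefore $\alpha_N\to\nabla v$ weakly in $L^2(\Omega)$.

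Since $\nabla v=0$ a.e. on $\{v=0\}$, lower semicontinuity shows that, for every ball $B\subset B_0$ about $\xi$,
$$\liminf\int_{M\setminus B}\kappa_N\,d\pi\ge2\int_{M\setminus B}|\nabla v|^2d\pi.\tag{14}$$

We have $\int\omega_N\,d\pi\to0$, so (12) and smooth approximation give $\int\omega_Nv^2d\pi\to0$. Apply (12) to $\chi(v_N-v)$, where the cutoff $\chi$ is supported in $B$ and equals one near $\xi$. The weak and strong convergence of $v_N$ yield
$$\int\omega_Nv_N^2\,d\pi\le C_0\int_B|\nabla v_N|^2d\pi+o(1).$$
Also $\omega_NV_N\le1_B\kappa_N$ for large $N$. Thus (5) and (6) give $c_0A\le\liminf\int_B\kappa_N\,d\pi$. Add this to (14), use (5), and shrink $B$. □

LEMMA 5. *Given $\psi\in C_c^\infty(M)$ and $\eta>0$, there is a smooth $f_0$ with $0\le f_0\le\psi^2$, equal to $\psi^2$ on $\{|\psi|\ge\eta\}$, such that*
$$\limsup N^2J_N(f_0\pi)\le2\mathcal E(\psi)+\eta.$$

PROOF. We may assume that $\psi\not\equiv0$. Fix an integer $l\ge20/a$ and a smooth nondecreasing $\zeta$ equal to zero on $[0,1]$ and one on $[2,\infty)$. Take $f_0=\psi^2\zeta(|\psi|/t)^{2l}$. Then $f_0=\phi^l$ with $0\le\phi\in C_c^\infty(M)$, and $\mathcal E(\sqrt{f_0})\to\mathcal E(\psi)$ as $t\downarrow0$. It suffices to prove that $N^2J_N(f_0\pi)\to2\mathcal E(\sqrt{f_0})$.

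By homogeneity, assume that $\nu_{f_0}$ is a probability measure, and write $\mathrm E$ for its expectation. Then $J_N(f_0\pi)=\mathrm ED_N$, where $D_N=D(p_{f_0\pi},p_\pi)$. Let $\langle\cdot\rangle$ denote the average over independent draws $\theta',\theta''$ from $Q_N$, with primes indicating evaluation at these points. We have
$$p_{f_0\pi}-p_\pi=\frac{\langle(f_0'-f_0'')(s'^2-s''^2)\rangle}{2F_N}.$$
Since $\langle(s'+s'')^2\rangle\le4p_\pi$, the Cauchy–Schwarz inequality gives
$$\Phi(p_{f_0\pi},p_\pi)\le W_N:=F_N^{-2}\langle(f_0'-f_0'')^2(s'-s'')^2\rangle.\tag{15}$$

First we find the limit in probability. Fix $\theta$ with $f_0(\theta)>0$, and put $U_N=N^3\int\rho(\theta,\cdot)^6dQ_N$. Consider any sequence of posteriors for which $U_N$ is bounded and $\sqrt N(\theta'-\theta'')\Rightarrow\mathrm N_d(0,2I)$ in normal coordinates. First-order expansion of $f_0$ and $s$, with uniform integrability supplied by $U_N$, shows that in $L^1(dy)$
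$$p_\pi\to s_\theta^2,\qquad N(p_{f_0\pi}-p_\pi)\to2s_\theta\,\nabla\log f_0\cdot\nabla s_\theta,$$
and that $N^2W_N$ converges in $L^1(dy)$. Generalized dominated convergence in (15) gives
$$N^2D_N\to2\int(\nabla\log f_0\cdot\nabla s_\theta)^2dy=\tfrac12|\nabla\log f_0(\theta)|^2.\tag{16}$$
By Lemma 1, $\mathrm EU_N=O(1)$. The Bernstein–von Mises theorem therefore implies that (16) holds in $\nu_{f_0}$-probability.

It remains to pass to expectations. Put $b=F_N^{1/l}$ and $\sigma=\langle\rho(\theta',\theta'')^{4l}\rangle^{1/(4l)}$. Lemma 1 gives $\mathrm E(\sqrt N\sigma)^{4l}=O(1)$. Jensen's inequality and (A3) give
$$\mathrm EF_N^{-a}=\int mF_N^{1-a}dx^{(N)}\le\int mF_k^{1-a}dx^{(k)}<\infty.$$
Hence $\mathrm Eb^{-20}=O(1)$, and
$$\nu_{f_0}(\sigma>b)\le\mathrm E(\sigma/b)^{10}=O(N^{-5}).$$
Since $D_N\le\log(\|f_0\|_\infty/F_N)$ is bounded in $L^2$, the event $\{\sigma>b\}$ contributes $O(N^{-5/2})$ to $\mathrm ED_N$.

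On $\{\sigma\le b\}$ we have $\|\phi\|_{L^{4l}(Q_N)}\le b+C\sigma\le Cb$. Also
$$|f_0'-f_0''|\le C(\phi'^{\,l-1}+\phi''^{\,l-1})\rho(\theta',\theta'').$$
Integrating (15) gives $D_N\le C\sigma^4/b^2$ on this event. Thus $N^2D_N1\{\sigma\le b\}$ is bounded in $L^2$, and we may take expectations in (16). □

PROOF OF THEOREM 1. First suppose that $f=u^2$, where $u=\mathcal G\beta$ is an elementary potential. Then $w=w_f=2\beta/u$ is a continuous weight, and
$$I:=\int wu^2d\pi=2\mathcal E(u).$$
Apply Lemma 3 to $w_N=w+c_0\omega_N/2$. Denote the infimum by $\lambda_N$, and let $\Pi_N$ be the resulting prior multiplied by $I$. Part (i) follows at once.

Let $K\supset\operatorname{supp}w$ be compact. Approximate $u$ in $\mathcal D$ by functions in $C_c^\infty(M)$ equal to $u$ on $K$. For each $\eta>0$, Lemma 5 then supplies $f_0$ such that
$$f_0=u^2\ \text{on }K,\qquad\limsup N^2J_N(f_0\pi)\le I+\eta.\tag{17}$$
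Since $\int(T_Nw)f_0\,d\pi\to I$, it follows that $\limsup N^2\lambda_N\le1$.

Fix a metric for vague convergence. By Lemma 3, there is a compactly supported $\Pi_N'$ within $1/N$ of $\Pi_N$ such that
$$\int T_Nw_N\,d\Pi_N'=I,\qquad J_N(\Pi_N')\le(1+1/N)I\lambda_N.$$
Along any subsequence supplied by Lemma 4, we have $I=\int wv^2d\pi+c_0A/2$. By (13) and (2),
$$I\ge I\liminf N^2\lambda_N\ge2\mathcal E(v)+c_0A\ge\int wv^2d\pi+c_0A=I+\frac{c_0A}{2}.$$
Thus $A=0$ and equality holds throughout. By (2), $v/u$ is constant, and the normalization gives $v=u$. Consequently $N^2\lambda_N\to1$ and $\Pi_N\to u^2\pi$, which is (ii).

The first assertion of (iii) follows from (9) and Lemma 1. For the second, (4) and (17) give
$$\limsup\int N^2(\Gamma_N-\lambda_NT_Nw)f_0\,d\pi\le\eta.$$
The integrand is nonnegative, $f_0=u^2$ on $K$, and $\eta$ is arbitrary. This proves convergence in $L^1(K)$.

At $\xi$, (9) gives
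$$\Gamma_N(\xi)\ge\tfrac12c_0\lambda_Nr_N\,\mathrm E_\xi Q_n\{\operatorname{dis}(\xi,\cdot)\le N^{-1/2}\}.$$
By the Bernstein–von Mises theorem, the expectation tends to the $\mathrm N_d(0,2I)$-measure of the unit ball. This proves (iv), with a lower bound that does not depend on $u$.

Now let $f$ be general. We approximate $\sqrt f$ from below in three steps.

1. Compose $\sqrt f$ with a smooth, concave, nondecreasing function that is the identity on $[0,t]$ and constant beyond $t+1$. The result $u_1$ is smooth and superharmonic on $M$. On a given compact subset of $M_0$, it equals $\sqrt f$ for large $t$.
2. Fix an elementary potential $U$ and put $u_2=\{u_1^{-1}+(t'U)^{-1}\}^{-1}$. As a concave increasing function of two superharmonic functions, $u_2$ is superharmonic. It is at most $t'U$, and it tends to $u_1$ in $C^2_{\rm loc}$ as $t'\to\infty$.
3. We have $u_2=\mathcal G(-\Delta u_2)$. As smooth cutoffs $\chi$ exhaust $M$, the elementary potentials $\mathcal G(-\chi\Delta u_2)$ increase to $u_2$. The differences are harmonic in the interior of $\{\chi=1\}$, so the convergence is in $C^2_{\rm loc}$.

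We obtain squares $f_j$ of elementary potentials such that $f_j\to f$ in $L^1_{\rm loc}(M)$ and $w_{f_j}\to w_f$ locally uniformly on $M_0$. Let $\Pi_N^{(j)}$ be the priors already constructed for $f_j$, and let $K_j$ be a compact exhaustion of $M_0$. Choose $N_1<N_2<\cdots$ so that, for $N\ge N_j$, the errors in (ii) and in (iii) on $K_j$ are at most $1/j$ for $\Pi_N^{(j)}$ and $f_j$. Require also that the normalized gain in (iv) be at least half the common lower bound.

Set $\Pi_N=\Pi_N^{(j)}$ for $N_j\le N<N_{j+1}$, and $\Pi_N=\Pi_N^{(1)}$ for $k\le N<N_1$. These priors satisfy (i)–(iv). □

The next theorem shows that Theorem 1 exhausts the possible smooth second-order gains, even when non-Bayesian predictive densities are allowed.

THEOREM 2. *Assume (A1)–(A3). If predictive densities $q_N$ satisfy $\Gamma_N(\cdot,q_N)\ge0$ for all large $N$, then $w=\liminf N^2\Gamma_N(\cdot,q_N)$ satisfies the Hardy inequality*
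$$\int w\psi^2d\pi\le2\int|\nabla\psi|^2d\pi,\qquad\psi\in C_c^\infty(M).\tag{18}$$
*Conversely, every smooth $w\ge0$, $w\not\equiv0$, satisfying (18) is attained, in the sense of Theorem 1(iii), by admissible Bayesian predictive densities that strictly dominate $p_\pi$ for every $N\ge k$.*

PROOF. Let $f_0$ be as in Lemma 5. Fatou's lemma and (4) give
$$\int_{\{|\psi|\ge\eta\}}w\psi^2d\pi\le\liminf N^2J_N(f_0\pi)\le2\mathcal E(\psi)+\eta.$$
Letting $\eta\downarrow0$ proves (18).

For the converse, $M$ is noncompact, since otherwise $\psi=1$ would violate (18). On a complete noncompact manifold, a Schrödinger operator with smooth potential and nonnegative quadratic form annihilates some positive function ([9], Theorem 1). Hence $2\Delta u+wu=0$ for some smooth $u>0$. This $u$ is nonconstant because $w\not\equiv0$. Apply Theorem 1 to $f=u^2$. □

By Aomoto's theorem [2], a Green function exists when $M$ is complete and simply connected, and its sectional curvature is nonpositive ($d\ge3$) or bounded above by a negative constant ($d=2$). Under (A1)–(A3), the curvature criterion in Theorem 3 of [17] therefore yields all of (i)–(iv).

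Theorem 1 also applies to several future observations. Using $p_{\Pi_N},\ldots,p_{\Pi_{N+L-1}}$ in succession gives a joint predictive density for the next $L$ observations. By the chain rule, its gain is $\sum_{j=N}^{N+L-1}\Gamma_j>0$. This sum is at least $\{w_f-o(1)\}L/\{N(N+L)\}$, uniformly in $L$ and on compact subsets of $M_0$.

Condition (A2) cannot simply be omitted. The trinomial model satisfies (A1) and (A3), and its manifold is an open spherical triangle, which has a Green function. Its Jeffreys prior is proper, so $p_\pi$ is admissible.

**3. Shrinkage priors exactly dominating other vague priors.** Now write $\pi_{\rm J}$ for the Jeffreys prior, and take as the reference prior $\pi=h\pi_{\rm J}$, with $h$ smooth and positive. The operator associated with $\mathcal E(\phi)=\int|\nabla\phi|^2d\pi$ is
$$\Delta_h\phi=h^{-1}\operatorname{div}(h\nabla\phi).$$

THEOREM 3. *Suppose that (A1)–(A3) hold for $\pi=h\pi_{\rm J}$. Then Theorems 1 and 2 hold with gains measured relative to $p_\pi$ and with $\Delta$ replaced by $\Delta_h$.*

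PROOF. Apart from (A3), the statistical arguments in Section 2 use only that $\pi$ has a smooth positive density. The potential theory used there holds on weighted manifolds [12]. In the proof of Theorem 2, the identity
$$h^{1/2}\Delta_h(h^{-1/2}\phi)=\Delta\phi-(h^{-1/2}\Delta h^{1/2})\phi$$
reduces the existence of $u$ to the unweighted case. □

For $d\ge3$ we have $\Delta_h=h^{2/(d-2)}\tilde\Delta$, where $\tilde\Delta$ is the Laplacian of the conformal metric $h^{2/(d-2)}g$ introduced in [17]. The two operators have the same superharmonic functions. Theorem 3 thus gives exact versions of the domination statements in Theorems 4–6 of [17], and it also covers $d=1,2$.

**4. Examples.** We verify the assumptions for three classes of models, with $\pi$ the Jeffreys prior.

EXAMPLE 1 (*Multivariate location models*). Let $p(x|\theta)=p_0(x-\theta)$ on $\mathbb R^d$, $d\ge3$. Suppose that $p_0$ is positive and continuous, vanishes at infinity, has a moment of some positive order, and satisfies $\sqrt{p_0}\in H^1(\mathbb R^d)$. Skewed densities and the multivariate Cauchy density are allowed.

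Conditions (A1) and (A2) hold with $k=1$. The marginal $m(x)$ is constant and $m_K$ has a positive moment, so Hölder's inequality gives the first part of (A3) for small $a$. The risk is constant. It is a linear combination of the entropies of $p_0$ and of vectors of differences of observations. These entropies are finite because the densities are bounded and have positive moments.

Choose linear coordinates in which $g=I$. By Theorem 1, Stein's prior $\|\theta\|^{2-d}d\theta$ is a limit of admissible priors that dominate the uniform prior for each $N\ge1$. Their second-order gain is
$$w_f(\theta)=\frac{(d-2)^2}{2\|\theta\|^2}.$$
The best constant in the classical Hardy inequality is $(d-2)^2/4$. By Theorem 2, no exactly dominating sequence attains a larger multiple of $\|\theta\|^{-2}$.

EXAMPLE 2 (*Wishart models*). Let $X\sim W_r(\nu,\Sigma)$, where $r\ge2$ and $\nu>r-1$. Conditions (A1) and (A2) hold with $k=1$, and
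$$m(X)\propto|X|^{-(r+1)/2},\qquad m_K(X)\le C|X|^{(\nu-r-1)/2}e^{-c\operatorname{tr}X}.$$
The integral in (A3) is therefore finite when $(1-a)\nu>r-1$. The risk is constant by invariance, and finite because Wishart traces and log-determinants are integrable.

The model manifold is simply connected and nonpositively curved, with $d=r(r+1)/2\ge3$. Theorem 1 applies to the Green prior with any pole, for every matrix size and every $N\ge1$.

EXAMPLE 3 (*Curved normal models*). Let $x\sim\mathrm N_b(\mu(\theta),I)$, where $\mu:M\to\mathbb R^b$ is a proper smooth embedding. Conditions (A1) and (A2) hold, and $g$ is the induced metric. Assume that
$$\int e^{-k\|\mu(\theta)\|^2/4}\,\pi(d\theta)<\infty$$
for some $k$. Let $\varphi$ be the density of the sample when the mean is zero. For each $N\ge k$ and compact $K$ of positive volume,
$$m\le C\varphi e^{N\|\bar x\|^2},\qquad|\log(m_K/\varphi)|\le C_{N,K}(1+\|\bar x\|).$$
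The first bound follows from $\bar x\cdot\mu\le\|\bar x\|^2+\|\mu\|^2/4$. Together these bounds give (A3) for any $a<1/2$.

Here the curvature may be unbounded, and distant parts of $M$ may come arbitrarily close in $\mathbb R^b$. Theorem 1 nevertheless converts every positive superharmonic function that is smooth and nonconstant into an exact improvement with the same second-order gain.
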